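# Near-Optimal Coresets for Vertical Federated Learning: Regularized Logistic and Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct coresets for $\ell_1$-regularized logistic regression when the features are split among $T$ clients. The coresets have $\tilde O(\mu k/\varepsilon^2)$ rows, where $\mu$ measures the imbalance of the data and $k$ is an effective dimension of the joint dataset at regularization $\mu\lambda$. Up to logarithms, this size is never worse than either of the two best known centralized bounds, and it can be polynomially smaller than both. The construction transmits $\tilde O(T\mu k/\varepsilon^2+k^2)$ numbers, whatever the conditioning of the data. We prove matching lower bounds for the size and for both communication terms, the second for protocols that use arithmetic operations and comparisons. The upper bounds extend to ridge regression. These results replace the larger federated bounds stated by Shit et al. (2025), which we show are not attained by their algorithms.

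## 1. Introduction

Consider $n$ examples $x_i\in\mathbb R^d$, the rows of a matrix $X$, with labels or responses $y_i$. For classification, let $Z$ have rows $z_i=-y_ix_i$. Given $\lambda>0$, the two objectives of interest are

$$\mathsf{ClassLoss}(q)=\sum_{i=1}^n\ln(1+e^{z_i^\top q})+\lambda\|q\|_1,\qquad \mathsf{RegLoss}(q)=\sum_{i=1}^n(x_i^\top q-y_i)^2+\lambda\|q\|_2^2 .$$

In vertical federated learning (VFL), client $j\in[T]$ stores only a block $X^{(j)}$ of columns. Evaluating either loss on $m$ rows takes $O(mT)$ communication, so one wants to train on few rows.

**Definition 1.1 (Coreset).** A set $S\subseteq[n]$ with weights $w_i\ge1$ is an *$\varepsilon$-coreset* if replacing the sum over $[n]$ by the weighted sum over $S$ changes the loss by a factor in $1\pm\varepsilon$, for every $q\in\mathbb R^d$.

**Definition 1.2 (VRLog and VRLR).** A protocol constructs a coreset for *VRLog* (respectively *VRLR*) if, with probability at least $0.99$, the server and all clients learn the indices and weights of an $\varepsilon$-coreset for $\mathsf{ClassLoss}$ (respectively $\mathsf{RegLoss}$).

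Shit, Chadha, Kumar and Chatterjee (2025, Corollary 5.7 and Theorem 6.1) state the sizes

$$m=O\Big(\frac{\mu^2T\sum_j sd(Z^{(j)},\lambda,1)}{\varepsilon^2}\Big)\quad\text{and}\quad m=O\Big(\frac{T\sum_j sd(Z^{(j)},\lambda,2)\log d}{\varepsilon^2}\Big)\tag{1}$$

for the two problems, with communication $O(mT)$. Here $sd$ is a statistical dimension of one client's data. Our contributions are the following.

- We show that their algorithms can need $\Omega(n)$ samples on inputs for which (1) is a constant (Proposition 4.1).
- For VRLog we obtain size $\tilde O(\mu k/\varepsilon^2)$ and communication $\tilde O(T\mu k/\varepsilon^2+k^2)$ (Theorem 5.3). Compared with (1), the size drops a factor $\mu T$. The sum of local dimensions becomes one global dimension, evaluated at the stronger regularization $\mu\lambda$.
- For VRLR we obtain the same bounds without $\mu$ (Theorem 6.1).
- For VRLog we prove that the size and both communication terms are necessary, up to logarithms (Theorems 7.1 and 7.2). The lower bound for the $k^2$ term is for arithmetic protocols, a class that contains ours.

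## 2. Model and Preliminaries

**Notations:** We assume $T\le d$ and put $\Lambda=\log_2(2nd)$. The notation $\tilde O$ hides only powers of $\Lambda$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(2nd)^{-c}$, where the constant $c$ can be made as large as needed. The letter $C$ denotes a sufficiently large constant. The rows of a matrix $A$ are $a_i^\top$, and $v^+$ is the positive part of $v$. We write
$$\tau_B(a)=a^\top(I+B^\top B)^{-1}a .$$

### 2.1. Coresets

Given scores $\pi_i\in(0,1]$ and $\alpha\ge1$, an *$\alpha$-sample* keeps row $i$ independently with probability $\min(1,\alpha\pi_i)$. A kept row receives the reciprocal of this probability as its weight $w_i$. For the other rows we set $w_i=0$.

Besides the scalar Bernstein inequality, we use two standard facts. The dimensions in both are polynomial in $nd$.

**Fact 2.1 (Matrix Bernstein; Tropp, 2015).** Let $X_i$ be independent random positive semidefinite matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i\preceq I$. Then w.h.p. $\|\sum_i(X_i-\mathbb EX_i)\|=O(\sqrt{R\Lambda}+R\Lambda)$.

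**Fact 2.2 (CountSketch; Charikar et al., 2004).** There is a random linear sketch, with coefficients $0,\pm1$ and length $O(K\Lambda)$, from which w.h.p. every coordinate of a vector $y$ is estimated within $\|y_{-K}\|_2/\sqrt K$. Here $y_{-K}$ is $y$ without its $K$ entries of largest magnitude. The estimates are medians of signed sketch entries.

### 2.2. Federated Learning

Clients talk only to the server, and all parties share random coins. As in Shit et al. (2025), every client knows the class labels in VRLog, and client $T$ holds $y$ in VRLR. Following Huang et al. (2022), sending one number over one link costs one unit.

A protocol is *arithmetic* if, once its coins and parameters are fixed, it is a finite tree whose leaves determine $S$. At each node, a party applies one of $+,-,\times,\div$ to numbers it holds, sends one number, or tests a sign. Real constants are allowed.

## 3. Related Work

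Munteanu et al. (2018) introduced $\mu$-complexity for logistic coresets. Mai et al. (2021) obtained size $\tilde O(\mu^2d/\varepsilon^2)$, and Munteanu and Omlor (2024a) improved this to $\tilde O(\mu d/\varepsilon^2)$. With an $\ell_1$ penalty, Alishahi et al. (2026) obtained the incomparable bound $\tilde O(\sum_i(1+\|z_i\|_2)/(\lambda\varepsilon^2))$. Up to logarithms, the last two bounds are the extreme cases of ours. Their logarithmic factors are smaller than ours.

Huang et al. (2022) introduced VFL coresets. For linear regression they proved an $\Omega(n)$ deterministic communication lower bound. They also gave coresets of size $\tilde O(d^3/(\sigma^2\varepsilon^2))$, where $\sigma$ measures how far the clients' column spaces are from being dependent. The closest work to ours is Shit et al. (2025), which aims to remove $\sigma$. Turnstile samplers (Munteanu and Omlor, 2024b) also apply in VFL, at a cost polynomial in $d$.

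Our protocol builds on Lewis weights (Cohen and Peng, 2015), score refinement by undersampling (Cohen et al., 2015), and its distributed form for row-partitioned data (Ghadiri et al., 2024). It also uses sampled least squares (Drineas et al., 2006) and precision sampling (Andoni et al., 2011). The sampling analysis uses Maurey's empirical method and chaining in the manner of Bourgain et al. (1989). As in Munteanu and Omlor (2024a), it saves a factor $\mu$ by bounding variances through the loss itself.

Our size lower bound adapts the hypercube method of Li et al. (2021). Woodruff and Yasuda (2023) and Dexter et al. (2024) give earlier lower bounds for the logistic loss, and Cheng et al. (2024) prove a bound of the same product form for balanced directed cuts. The mixed Hessian method is due to Abelson (1980). Luo and Tsitsiklis (1993) proved a quadratic bound for computing an entry of a matrix inverse exactly, and Grigoriev (2008) studied randomized protocols with sign tests. Degenerating a multiple of the determinant to a product of minors is an idea used by Andrews and Forbes (2022).

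## 4. Coreset Construction in VFL

Two difficulties have to be addressed.

**P1:** A row can be essential although it looks ordinary to every client.

**P2:** The effect of regularization has to be measured on the joint matrix, which no party holds.

The first difficulty defeats the local scores behind (1).

**Proposition 4.1.** *There are inputs with $T=d=2$ and $\mu$-complexity at most $2$ on which the VRLog and VRLR algorithms of Shit et al. (2025) need $\Omega(n)$ samples to return a $\frac12$-coreset.*

Their proofs use the inequality $\|\hat Zq\|_2\ge\|\hat Z^{(j)}q^{(j)}\|_2$ for the augmented data matrix $\hat Z$. It fails when columns of different clients cancel. We therefore work with global quantities.

**Definition 4.2 (Effective Dimension).** For $p\in\{1,2\}$ and a matrix $A$, let
$$s_p(A)=\inf_E\Big\{\operatorname{rank}(A-E)+\sum_i\|E_i\|_2^p\Big\},$$
where $E_i$ is the $i$-th row of $E$.

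This quantity is at most $\operatorname{rank}A$. It is subadditive over column blocks and does not increase when $A$ is scaled down.

**Lemma 4.3 (Ridge Lewis Weights).** *There are weights $u_i\in[0,1]$, vanishing exactly on zero rows, such that*
$$u_i^{2/p}=a_i^\top M^{-1}a_i,\qquad M=I+\sum_{a_i\ne0}u_i^{1-2/p}a_ia_i^\top .$$
*They satisfy $\sum_iu_i=\operatorname{tr}(I-M^{-1})\le s_p(A)$.*

We overestimate these weights using a *score oracle*. Its input is a matrix $B$ of rescaled rows of $A$. Its output is a random matrix $H$ with $\rho=O(\Lambda)$ columns such that, for some event $\mathcal G$ of high probability and all $i$,
$$\|H^\top a_i\|_\infty^2\ge\tfrac12\tau_B(a_i)\ \text{ on }\mathcal G,\qquad \mathbb E\big[1_{\mathcal G}\|H^\top a_i\|_\infty^2\big]\le3\rho\,\tau_B(a_i).\tag{2}$$
Put $\kappa=\lceil C\Lambda\rceil$ and $\gamma=12\rho\kappa^2$.

---
**Algorithm 1** Refine

**Input:** a matrix $A$ with $n$ rows, $p\in\{1,2\}$, and $k\ge\max(1,s_p(A))$
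**Output:** scores $\pi\in[1/n,1]^n$

1. Let $B$ be empty, $\pi_i=1$ for all $i$, and $W=n$.
2. While $W>32\gamma^2k$:
   - (a) Put $\theta=32\gamma^2k/W$. Independently for each $i$, append $a_i/\pi_i^{1/p}$ to $B$ with probability $\theta\pi_i$.
   - (b) Call the oracle on $B$ and let $Y=\kappa AH$.
   - (c) Let $\pi_i$ be the least power of $4$ that is at least $\min\{1,\max(1/n,\|Y_i\|_\infty^p)\}$.
   - (d) Halve $W$.
3. Return $\pi$.
---

**Algorithm Overview:** Each iteration draws a small sample and uses it to halve the bound $W$ on the total score. The scores are never listed. They are represented by $Y=\kappa\sum_jA^{(j)}H^{(j)}$, of which each client holds one summand, and linear sketches of the summands suffice for sampling. The oracle itself runs Algorithm 1 a second time, on the columns of $B$.

**Lemma 4.4.** *There are events $\mathcal E_t$ of high probability, determined by the first $t$ iterations, such that after $t$ iterations $\pi_i\ge u_i$ for all $i$ on $\mathcal E_t$, and $\mathbb E[1_{\mathcal E_t}\sum_i\pi_i]\le W$.*

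**Theorem 4.5.** *Let the columns of $A$ be split among $T$ clients, let $k\ge\max(1,s_p(A))$, and let $\alpha\ge1$. There is an arithmetic protocol with $O(\Lambda^2)$ rounds, polynomial local work and communication $\tilde O(T\alpha k+k^2)$ with the following guarantee. With probability at least $0.995$, every party obtains the $\alpha$-sample drawn from the scores of Algorithm 1, and this sample has $\tilde O(\alpha k)$ rows. If the entries of $A$ are ratios of $L$-bit integers, then $O(L+\Lambda)$ bits per number suffice.*

Appendix A proves the statements of this section.

## 5. Coreset Construction for VRLog

**Definition 5.1 (Balance).** For $\mu\ge1$, the matrix $Z$ is *$(\mu,\lambda)$-balanced* if
$$\|Zq\|_1\le\mu\big(\|(Zq)^+\|_1+\lambda\|q\|_1\big)\quad\text{for all }q .$$

A dataset that is $\mu_0$-complex, in the sense of either Munteanu et al. (2018) or Shit et al. (2025), is $(1+\mu_0,\lambda)$-balanced.

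Balance implies $\|Zq\|_1+\mu\lambda\|q\|_1\le2\mu\,\mathsf{ClassLoss}(q)$. So once a factor $\mu$ has been paid for the data term, the penalty can be multiplied by $\mu$ at no further cost. This is why we normalize by $\mu\lambda$.

**Lemma 5.2.** *Let $Z$ be $(\mu,\lambda)$-balanced, and let $u$ be the weights of Lemma 4.3 for $A=Z/(\mu\lambda)$ and $p=1$. If $\max(u_i,1/n)\le\pi_i\le1$ and $\alpha=C\mu\Lambda^4/\varepsilon^2$, then w.h.p. an $\alpha$-sample is an $\varepsilon$-coreset for $\mathsf{ClassLoss}$.*

Our main result follows by running the protocol of Theorem 4.5 with this $A$ and $\alpha$, and applying Lemmas 4.4 and 5.2.

**Theorem 5.3 (Coresets for VRLog).** *Let $\varepsilon\in(0,1)$, let $Z$ be $(\mu,\lambda)$-balanced, and let $k\ge\max\{1,s_1(Z/(\mu\lambda))\}$. Given these parameters, an arithmetic protocol constructs an $\varepsilon$-coreset for VRLog with*
$$\tilde O\Big(\frac{\mu k}{\varepsilon^2}\Big)\ \text{rows,}\qquad\text{using communication}\qquad\tilde O\Big(\frac{T\mu k}{\varepsilon^2}+k^2\Big)$$
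*and $O(\Lambda^2)$ rounds. For the least admissible $k$, the size is*
$$\tilde O\Big(\frac1{\varepsilon^2}\Big[\mu+\inf_E\Big\{\mu\operatorname{rank}(Z-E)+\frac1\lambda\sum_i\|E_i\|_2\Big\}\Big]\Big).\tag{3}$$

**Comparison with centralized bounds.** Taking $E=0$ in (3) gives $\tilde O(\mu d/\varepsilon^2)$. Now let $\Gamma=\max(1,\sum_i\|z_i\|_2/\lambda)$. Every $Z$ is $(\Gamma,\lambda)$-balanced, so we may assume $\mu\le\Gamma$, and then $E=Z$ gives $\tilde O(\Gamma/\varepsilon^2)$.

Intermediate choices can beat both. If for every $r$ some rank-$r$ approximation leaves total residual row norm at most $\lambda\Gamma/(r+1)$, then (3) is $\tilde O(\sqrt{\mu\Gamma}/\varepsilon^2)$. For $\Gamma=\mu d$, this is smaller than both earlier bounds by a factor $\sqrt d$, up to logarithms.

**Comparison with (1).** Shit et al. (2025, Lemma 5.5) use $sd(Z^{(j)},\lambda,1)$ as the total $\ell_1$ Lewis weight of the data rows of $\binom{Z^{(j)}}{\lambda I}$. Denote this total by $\omega_j$.

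**Lemma 5.4.** $s_1(Z/(\mu\lambda))\le s_1(Z/\lambda)\le6\sum_j\omega_j$.

The right-hand side can be larger by a factor of order $T$, for example when clients hold copies of the same features. Both lemmas are proved in Appendix B.

## 6. Coreset Construction for VRLR

Let $sd(X,\lambda,2)=\sum_l\sigma_l^2/(\sigma_l^2+\lambda)$, where the $\sigma_l$ are the singular values of $X$. Truncating the singular value decomposition at $\sqrt\lambda$, and using subadditivity, gives
$$s_2(X/\sqrt\lambda)\le2\min\Big\{sd(X,\lambda,2),\ \sum_jsd(X^{(j)},\lambda,2)\Big\}.$$

**Theorem 6.1 (Coresets for VRLR).** *Given $\varepsilon\in(0,1)$ and $k\ge1+s_2(X/\sqrt\lambda)$, an arithmetic protocol constructs an $\varepsilon$-coreset for VRLR with $\tilde O(k/\varepsilon^2)$ rows, using communication $\tilde O(Tk/\varepsilon^2+k^2)$.*

No relation between the clients' column spaces is assumed. The proof is in Appendix C.

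## 7. Lower Bounds

Here we consider any protocol that constructs a VRLog coreset with at most $n/100$ rows on all inputs satisfying the hypotheses of Theorem 5.3. We assume $T\ge2$, $\mu\ge2$ and $\varepsilon\le1/12$.

**Theorem 7.1.** *Let $k\ge\log_2(\mu/\varepsilon^2)$. There are $\lambda>0$ and*
$$N=\Omega\Big(\frac{\mu k}{\varepsilon^2\log^6(\mu/\varepsilon)}\Big)$$
*such that the following holds for every multiple $n$ of $N$, already for inputs with entries in $\{0,\pm1\}$. Some inputs have no $\varepsilon$-coreset with fewer than $N/2$ rows, and every protocol sends $\Omega(TN)$ bits in the worst case.*

**Theorem 7.2.** *Let $k\ge4$, $\lambda=1$, and let $n$ be even. Every arithmetic protocol sends $\Omega(k^2)$ numbers on some real input. This holds even if only the server has to learn the coreset and the outcomes of all sign tests are announced for free.*

Take $n$ to be a sufficiently large polynomial in $\mu k/\varepsilon$ and $T$. Then the size in Theorem 5.3 is worst-case optimal up to logarithms. So is the communication, among arithmetic protocols that, like ours, send numbers of logarithmic length on inputs of logarithmic length. The proofs are in Appendix D.

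## Conclusion

Local scores do not yield the bounds (1), but polylogarithmically many rounds of interaction yield smaller coresets, with size independent of the number of clients. Our results have three limits. The factor $T$ in Theorem 7.1 uses the requirement that every client learns the selected indices. We do not prove the $k^2$ lower bound for unrestricted protocols on inputs of bounded precision. Finally, our server sees $\tilde O(k^2)$ data entries as well as linear sketches, so we claim no privacy guarantee.

## References

- Abelson. Lower bounds on information transfer in distributed computations. *JACM*, 1980.
- Alishahi, Munteanu, Omlor, Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
- Andoni, Krauthgamer, Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- Andrews, Forbes. Ideals, determinants, and straightening. *STOC*, 2022.
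- Borel. *Linear Algebraic Groups*, 2nd ed. Springer, 1991.
- Bourgain, Lindenstrauss, Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- Charikar, Chen, Farach-Colton. Finding frequent items in data streams. *TCS*, 2004.
- Cheng, Li, Lin, Tai, Woodruff, Zhang. Tight lower bounds for directed cut sparsification and distributed min-cut. *PODS*, 2024.
- Cohen, Lee, Musco, Musco, Peng, Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- Cohen, Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- Dexter, Drineas, Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639, 2024.
- Drineas, Mahoney, Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. *SODA*, 2006.
- Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
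- Grigoriev. Probabilistic communication complexity over the reals. *Comput. Complexity*, 2008.
- Huang, Li, Sun, Zhao. Coresets for vertical federated learning: regularized linear regression and $k$-means clustering. *NeurIPS*, 2022.
- Li, Wang, Woodruff. Tight bounds for the subspace sketch problem with applications. *SICOMP*, 2021.
- Luo, Tsitsiklis. On the communication complexity of distributed algebraic computation. *JACM*, 1993.
- Mai, Musco, Rao. Coresets for classification – simplified and strengthened. *NeurIPS*, 2021.
- Munteanu, Omlor. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. arXiv:2406.00328, 2024a.
- Munteanu, Omlor. Turnstile $\ell_p$ leverage score sampling with applications. arXiv:2406.00339, 2024b.
- Munteanu, Schwiegelshohn, Sohler, Woodruff. On coresets for logistic regression. *NeurIPS*, 2018.
- Shit, Chadha, Kumar, Chatterjee. Improved coresets for vertical federated learning: regularized linear and logistic regressions. *ICML*, 2025.
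- Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- Woodruff, Yasuda. Online Lewis weight sampling. *SODA*, 2023.

# Appendix

## A. Proofs of the General Construction

### A.1. Proof of Proposition 4.1

Let $\lambda=1$ and let $n\ge4$ be even. The matrix $Z$ has $(n-2)/2$ copies of each of $\pm(2,2)$, and the two special rows $\pm(2,-2)$. The positive and negative parts of $Zq$ have the same $\ell_1$ norm, which is at least $\|q\|_1$. Hence the $\mu$-complexity of Shit et al. is at most $2$. For VRLR take $X=Z$ and $y=\mathbf 1$, which is orthogonal to both columns.

Within each column all entries have the same magnitude, so both algorithms assign uniform scores. Let $q=t(1,-1)$ and $t\to\infty$. Then $\mathsf{ClassLoss}(q)/t\to6$ and $\mathsf{RegLoss}(q)/t^2\to34$. For a weighted set without the special rows, both limits equal $2$. A uniform sample of size $m$ contains a special row with probability $O(m/n)$. ∎

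### A.2. Proof of Lemma 4.3

Discard zero rows. Existence is immediate for $p=2$. For $p=1$, consider the map $u\mapsto\big((a_i^\top M(u)^{-1}a_i)^{1/2}\big)_i$ on positive vectors. If two vectors agree within a factor $c$, so do their matrices, and their images agree within $\sqrt c$. The map is thus a contraction for the complete metric $\|\log u-\log u'\|_\infty$, and it has a fixed point.

Put $c_i=u_i^{1/2-1/p}a_i$. Then $M=I+\sum_ic_ic_i^\top$ and $u_i=c_i^\top M^{-1}c_i\le1$, which gives the trace identity.

Fix $E$ and let $J=\{i:u_i\ge\|E_i\|_2^p\}$. Let $\sigma_l$ be the singular values of the matrix with rows $c_i$, $i\in J$. Since $M\succeq I+\sum_{i\in J}c_ic_i^\top$, the Eckart–Young theorem gives
$$\sum_{i\in J}u_i\le\sum_l\min(1,\sigma_l^2)\le\operatorname{rank}(A-E)+\sum_{i\in J}u_i^{1-2/p}\|E_i\|_2^2\le\operatorname{rank}(A-E)+\sum_{i\in J}\|E_i\|_2^p .$$
Each remaining row has $u_i<\|E_i\|_2^p$. ∎

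### A.3. Proof of Lemma 4.4

Write $v_i=\min(1,\tau_B(a_i)^{p/2})$. We prove the lemma by induction, together with the assertions that on $\mathcal E_t$,
$$I+B^\top B\preceq(1+O(t\Lambda))M\qquad\text{and}\qquad\pi_i\ge v_i .$$
All claims hold at $t=0$. Condition on a history in $\mathcal E_t$. Put $b_i=a_i/\pi_i^{1/p}$, and let $S$ be the next sample. Primes denote values after the next iteration.

**The scores remain overestimates.** Since $\pi_i\ge u_i$ and $\theta\le1$,
$$b_i^\top M^{-1}b_i\le1,\qquad\mathbb E\sum_{i\in S}b_ib_i^\top\preceq M-I.\tag{4}$$
By Fact 2.1, w.h.p. $\sum_{i\in S}b_ib_i^\top\preceq O(\Lambda)M$. Define $\mathcal E_{t+1}$ by requiring $\mathcal E_t$, this event, and the oracle's event $\mathcal G$. There are $O(\Lambda)$ iterations, so our choice of $\kappa$ ensures $I+B'^\top B'\preceq(\kappa^2/8)M$. Now (2) yields
$$\|Y'_i\|_\infty\ge2\max(u_i,v_i')^{1/p},\tag{5}$$
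and therefore $\pi_i'\ge\max(u_i,v_i')$.

**The total decreases.** Let $G_S=I+\sum_{i\in S}b_ib_i^\top$ and $r_i=b_i^\top G_{S\setminus\{i\}}^{-1}b_i$. The variable $r_i$ is independent of the event $i\in S$. The Sherman–Morrison formula, convexity of $G\mapsto\operatorname{tr}G^{-1}$, and (4) give
$$\theta\sum_i\pi_i\,\mathbb E\frac{r_i}{1+r_i}=\mathbb E\operatorname{tr}(I-G_S^{-1})\le\operatorname{tr}(I-M^{-1})\le k .$$
We have both $v_i'\le v_i\le\pi_i$ and $v_i'\le\pi_ir_i^{p/2}$. Hence $v_i'\le\pi_i\sqrt{2r_i/(1+r_i)}$. Applying Cauchy–Schwarz, also over the history, we get
$$\mathbb E\Big[1_{\mathcal E_t}\sum_iv_i'\Big]\le\sqrt{2kW/\theta}=\frac W{4\gamma}.$$
By (2) and Jensen's inequality, $\mathbb E[1_{\mathcal G}\pi_i'\mid B']\le\gamma(1/n+v_i')$. Thus $\mathbb E[1_{\mathcal E_{t+1}}\sum_i\pi_i']\le\gamma+W/4\le W/2$. ∎

### A.4. Proof of Theorem 4.5

**A formula for the oracle.** Let $B$ have $r$ rows. Suppose $\Omega$ is a random nonnegative diagonal matrix with $\mathbb E\Omega=I$ such that, w.h.p.,
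$$P:=I+B\Omega B^\top\succeq\tfrac12(I+BB^\top).\tag{6}$$
Generate each column of $H$, from fresh uniform sign vectors $g,g'$, as
$$h=g+\Omega B^\top P^{-1}(g'-Bg).\tag{7}$$
To verify (2), fix a vector $a$ and define
$$\phi(x)=\|a-B^\top x\|_2^2+\|x\|_2^2,\qquad\phi_\Omega(x)=\|\Omega^{1/2}(a-B^\top x)\|_2^2+\|x\|_2^2 .$$
The minimum of $\phi$ is $\tau_B(a)$, attained at some $x^*$. The minimizer of $\phi_\Omega$ is $\tilde x=P^{-1}B\Omega a$. Under (6),
$$0\le\phi(\tilde x)-\phi(x^*)=\|\tilde x-x^*\|_{I+BB^\top}^2\le2\|\tilde x-x^*\|_P^2\le2\phi_\Omega(x^*),$$
and $\mathbb E\phi_\Omega(x^*)=\tau_B(a)$.

Given $\Omega$, the variable $h^\top a=g^\top(a-B^\top\tilde x)+g'^\top\tilde x$ is a Rademacher sum with variance $\phi(\tilde x)$. This proves the expectation bound in (2). By the Paley–Zygmund inequality, $(h^\top a)^2\ge\phi(\tilde x)/2$ with probability at least $1/12$. So $\rho=O(\Lambda)$ columns give the lower bound in (2) for all rows.

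**Implementing the oracle.** If $r=0$, then $h=g$. Otherwise, run Algorithm 1 on $B^\top$, with $p=2$, with $r$ in place of $k$, and with the same $\Lambda$. Each row of $B^\top$ belongs to a single client, which can score it, sample it and send it to the server. The server answers these inner oracle calls by (7) with $\Omega=I$, and broadcasts the resulting $r\times\rho$ matrix.

By Lemma 4.4, w.h.p. each column $c_l$ of $B$ receives a score at least $c_l^\top(I+BB^\top)^{-1}c_l$. Draw a $\lceil C\Lambda\rceil$-sample of columns, send it to the server, and let $\Omega$ contain its weights. Then $\mathbb E\Omega=I$. Fact 2.1, applied to the columns whose probability is below one, gives (6).

The server now knows $P$. For each column of $H$, the clients send their shares of $Bg$, and the server returns $P^{-1}(g'-Bg)$. Each client then computes its own block of (7). With $\tilde O(r)$ sampled columns in total, the oracle costs $\tilde O(Tr+r^2)$ numbers and $O(\Lambda)$ rounds.

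**Sampling rows.** Given a public set $J$, a number $\alpha'\ge1$ and public independent uniform $\xi_i\in(0,1)$, we show how to find
$$S=\{i\in J:\xi_i\le\alpha'\pi_i\}.$$
For step 2(a), take $\alpha'=1$ and put each index in $J$ independently with probability $\theta$. For the final sample, take $\alpha'=\alpha$ and $J=[n]$. Before the first oracle call all scores equal $1$, and no communication is needed.

Let $m=\alpha'\sum_{i\in J}\pi_i$. Declare every $i\in J$ with $\xi_i\le4\alpha'/n$ a candidate. There are at most $4m$ of these in expectation.

For the other $i\in J$, let $t_i$ be the least power of two that is at least $(4\alpha'/\xi_i)^{1/p}$, and put $y_{ic}=t_iY_{ic}$. If such an $i$ belongs to $S$, then $|y_{ic}|\ge1$ for some $c$. Moreover $\min(1,y_{ic}^2)\le\min(1,16\alpha'\pi_i/\xi_i)$. Since $\pi_i\ge1/n$, the quantity $Q=\sum_{i,c}\min(1,y_{ic}^2)$ satisfies
$$\mathbb EQ\le16\rho m(1+\ln n).$$

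The clients sketch their shares of $y$ by Fact 2.2, and the server adds the sketches. If $K\ge9Q$, then $\|y_{-K}\|_2^2\le Q$, so every estimate has error at most $1/3$. The server adds to the candidates each row with an estimate of magnitude at least $2/3$. There are at most $9Q$ such rows, and the candidates now contain $S$.

The server collects the shares of $Y_i$ for all candidates and computes their scores. It then broadcasts $S$ with its scores. For $K=\tilde O(1+m)$, the cost is $\tilde O(T(1+m))$.

**Budgets.** By Lemma 4.4, the expectation of $m$, restricted to the good event, is $\tilde O(k)$ in step 2(a) and $\tilde O(\alpha k)$ for the final sample. Likewise, the inner samples have restricted expected size $\tilde O(r)$.

Altogether there are $O(\Lambda^2)$ sample sizes, candidate counts and values of $Q$. Give each a budget of $C\Lambda^3$ times the bound on its expectation, and let $K$ be nine times the budget of $Q$. Abort if a communication budget is exceeded. By Markov's inequality and a union bound, with probability at least $0.995$ all budgets hold and all sketches succeed. The protocol then reproduces the ideal sample exactly. Since $r=\tilde O(k)$, the stated costs follow. Every step is arithmetic, because the scores range over finitely many powers of $4$.

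**Precision.** Matrix entries can be sent exactly. All quantities in (7) have magnitude $2^{O(L+\Lambda)}$, and $P\succeq I$. So rounding the other messages and the shares of $Y$ to $O(L+\Lambda)$ bits changes each entry of $Y$ by at most $1/(nd)$.

The factor $2$ in (5) and the floor on the scores absorb this error, after $\gamma$ is increased by a constant factor. Only indices and scores pass between iterations, so errors do not accumulate. The row sampler is exact on the rounded shares. ∎

## B. Proofs of VRLog

### B.1. Proof of Lemma 5.2

If $\alpha\ge n$, all rows are kept with weight one. So assume $\alpha<n$.

**Homogenization.** For $b>0$, let $f_i(q,b)=b\ln(1+e^{z_i^\top q/b})$. Its derivative with respect to $z_i^\top q$ lies in $[0,1]$. Its derivative with respect to $b$ is a binary entropy, so it lies in $[0,\ln2]$. Let
$$\mathcal K=\Big\{(q,b):\sum_if_i(q,b)+\lambda\|q\|_1\le1\Big\}.$$
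Since $(q,1)/\mathsf{ClassLoss}(q)\in\mathcal K$, it suffices to show that $|\sum_i(w_i-1)f_i|\le\varepsilon$ on $\mathcal K$.

On $\mathcal K$, balance and $f_i\ge(z_i^\top q)^+$ give $\|Zq\|_1\le\mu$. Then $nb\ln2\le1+\|Zq\|_1$, so $nb\le3\mu$.

**Coordinates.** Extend the list of nonzero rows of $A$ by the $d$ standard basis vectors, each with weight $u_j=1$. Put $v_j=M^{-1/2}a_j/u_j$. Then
$$\|v_j\|_2\le1,\qquad\sum_ju_jv_jv_j^\top=I.\tag{8}$$
Define $|x|_1=\sum_ju_j|\langle v_j,x\rangle|$ and $|x|_\infty=\max_j|\langle v_j,x\rangle|$. By (8), $|x|_\infty\le\|x\|_2\le|x|_1$.

Identify $q$ with $x=\mu\lambda M^{1/2}q$. Then $z_i^\top q=u_i\langle v_i,x\rangle$, and on $\mathcal K$ we have $|x|_1=\|Zq\|_1+\mu\lambda\|q\|_1\le2\mu$. In the metric $\max(|x-x'|_\infty,n|b-b'|)$, the set $\mathcal K$ has diameter at most $4\mu$, and $f_i$ is $2\pi_i$-Lipschitz.

**Partitions.** We claim that a subset of $\mathcal K$ of diameter at most $t\le4\mu$ splits into $\exp(O(\mu\Lambda^2/t))$ sets of diameter at most $t/2$.

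Fix one point of the subset. The difference $x$ between any other point and this one has $|x|_1\le4\mu$ and $|x|_\infty\le t$. Let $\zeta$ equal $4\mu\operatorname{sign}(\langle v_j,x\rangle)v_j$ with probability $u_j|\langle v_j,x\rangle|/(4\mu)$, and $0$ with the remaining probability. By (8),
$$\mathbb E\zeta=x,\qquad|\langle v_i,\zeta\rangle|\le4\mu,\qquad\mathbb E\langle v_i,\zeta\rangle^2\le4\mu t\sum_ju_j\langle v_i,v_j\rangle^2\le4\mu t .$$
By Bernstein's inequality, the average of $\lceil C\mu\Lambda/t\rceil$ independent copies of $\zeta$ is within $t/4$ of $x$ in $|\cdot|_\infty$ with positive probability. Over all $x$, there are only $\exp(O(\mu\Lambda^2/t))$ possible averages. Group the points by a nearby average, and bisect the range of $b$. This proves the claim.

Iterating gives nested partitions of $\mathcal K$. At depth $h$ there are $\exp(O(2^h\Lambda^2))$ cells, each of diameter at most $t_h=4\mu2^{-h}$. Choose a representative in every cell.

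**Chaining.** For a cell of depth $h\ge1$, let $g_i$ be the difference between the values of $f_i$ at its representative and at its parent's. At depth $0$, let $g_i$ be the value at the representative, which is at most $|z_i^\top q|+b\le5\mu\pi_i$. In all cases,
$$|g_i|\le16\mu2^{-h}\pi_i,\qquad\sum_i|g_i|\le2 .$$
Rows kept with probability one contribute no error. The other terms of $\sum_i(w_i-1)g_i$ are bounded by $R_h=16\mu2^{-h}/\alpha$ and have total variance at most $2R_h$. By Bernstein's inequality and a union bound, w.h.p. every cell satisfies
$$\Big|\sum_i(w_i-1)g_i\Big|=O\Big(\sqrt{\mu\Lambda^2/\alpha}+\mu\Lambda^2/\alpha\Big).$$

Stop at the first depth with $t_h\le\varepsilon/(4n)$. This depth is $O(\Lambda)$ because $\alpha<n$. If the constant in $\alpha$ is large enough, the errors along any chain sum to at most $\varepsilon/2$. Since $|w_i-1|\pi_i\le1$, replacing a point by its last representative costs at most $2nt_h\le\varepsilon/2$. ∎

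### B.2. Proof of Lemma 5.4

The first inequality holds because $\mu\ge1$. By subadditivity, it remains to show $s_1(A)\le6\omega$ for $A=Z^{(j)}/\lambda$ and $\omega=\omega_j$. Discard zero rows.

Let the diagonal matrices $W$ and $V$ contain the $\ell_1$ Lewis weights of the data rows and the identity rows of $\binom AI$. These weights lie in $(0,1]$ and sum to the number of columns. Hence $\sum_l(1-V_{ll})=\omega$. Let $D$ project onto the coordinates with $V_{ll}\ge1/2$. Then $\operatorname{rank}(I-D)\le2\omega$.

Put $G=V^{1/2}A^\top W^{-1}AV^{1/2}$. The Lewis equations $W_{ii}^2=a_i^\top(A^\top W^{-1}A+V^{-1})^{-1}a_i$ give $\operatorname{tr}\big(G(I+G)^{-1}\big)=\omega$. Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue below $1$. Then $\operatorname{rank}(I-\Pi)\le2\omega$ and $\operatorname{tr}(G\Pi)\le2\omega$.

For $E=AV^{1/2}\Pi V^{-1/2}D$, we get $\operatorname{rank}(A-E)\le4\omega$. By Cauchy–Schwarz,
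$$\sum_i\|E_i\|_2\le\sqrt2\sum_i\|\Pi V^{1/2}a_i\|_2\le\sqrt{2\omega\operatorname{tr}(G\Pi)}\le2\omega .\qquad∎$$

## C. Proofs of VRLR

### C.1. Proof of Theorem 6.1

Suppose $y\ne0$. With $O(T)$ communication, client $T$ obtains $K=1+(\|X\|_F^2+\lambda)/\|y\|_2^2$. Let $A=[X,Ky]/\sqrt\lambda$, so that $s_2(A)\le k$. Apply Theorem 4.5 with $p=2$ and $\alpha=C\Lambda/\varepsilon^2$. By Lemma 4.4 and Fact 2.1, w.h.p.
$$-\tfrac\varepsilon2(I+A^\top A)\preceq\sum_i(w_i-1)a_ia_i^\top\preceq\tfrac\varepsilon2(I+A^\top A).$$
Evaluating at $\sqrt\lambda\,(q,-1/K)$ bounds the coreset error by $\frac\varepsilon2(\mathsf{RegLoss}(q)+\lambda/K^2)$. This is at most $\varepsilon\,\mathsf{RegLoss}(q)$, because
$$\min_q\mathsf{RegLoss}(q)=\lambda y^\top(XX^\top+\lambda I)^{-1}y\ge\lambda/K\ge\lambda/K^2 .$$
If $y=0$, omit the last column of $A$. ∎

## D. Proofs of the Lower Bounds

### D.1. Proof of Theorem 7.1

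Let $a,b\ge0$ be the largest integers with
$$(a+2)2^a\le\mu,\qquad128(b+1)^42^b\le\varepsilon^{-2},$$
and put $\lambda=2^{a+b}/\mu$. A *block* consists of all rows $(c,x,1)$ with $c\in\{\pm1\}^a$ and $x\in\{\pm1\}^b$. Place $\lfloor k/(a+b+1)\rfloor\ge1$ blocks on disjoint sets of columns. Their total number of rows, $N$, satisfies the stated bound. Pad with zero rows.

The rank is at most $k$. Every column has $\ell_1$ norm $\mu\lambda$, so the matrix is $(\mu,\lambda)$-balanced.

**Size.** Write $h$ for the Hamming distance. Fix a block, $c_0\in\{\pm1\}^a$, $x_0\in\{\pm1\}^b$ and $t\in\{1,\dots,b+1\}$. There is a query $q$, supported on this block, with
$$(c,x,1)^\top q=t-h(x,x_0)-(b+1)h(c,c_0),\qquad\|q\|_1\le(a+2)(b+1).$$
Only rows with $c=c_0$ take positive values, and $\lambda\|q\|_1\le(b+1)2^b$. Scaling $q$ to infinity in the coreset guarantee gives
$$\Big|\sum_x(w_{c_0,x}-1)(t-h(x,x_0))^+\Big|\le2\varepsilon(b+1)2^b .$$

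Any function $f$ on $\{0,\dots,b\}$, extended by zero to larger integers, satisfies
$$f(h)=\sum_{t=1}^{b+1}\big(f(t-1)-2f(t)+f(t+1)\big)(t-h)^+ .$$
Taking $f(h)=\mathrm i^h$, with $\mathrm i=\sqrt{-1}$, we obtain for all $x_0$
$$\Big|\sum_x(w_{c_0,x}-1)\,\mathrm i^{h(x,x_0)}\Big|\le8\varepsilon(b+1)^22^b .$$
The matrix $(\mathrm i^{h(x,x_0)})$ is the $b$-th tensor power of $\left(\begin{smallmatrix}1&\mathrm i\\\mathrm i&1\end{smallmatrix}\right)$, so it is $2^{b/2}$ times a unitary matrix. Therefore
$$\sum_x(w_{c_0,x}-1)^2\le64\varepsilon^2(b+1)^44^b\le2^b/2 .$$
Each omitted row contributes $1$ to the left side. So every coreset keeps at least half of the $N$ nonzero rows.

**Communication.** Divide $[n]$ into $N$ equal groups. Independently for each $l$, put the $l$-th nonzero row at a uniform position in the $l$-th group. Client 1 holds this matrix, and every other client holds a zero column.

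A fixed set of at most $n/100$ indices contains at most $N/100$ nonzero rows in expectation. By the Chernoff bound, it contains $N/2$ of them with probability at most $(e/50)^{N/2}\le4^{-N}$.

For fixed coins, a client $j\ge2$ has at most $2^N$ possible outputs after exchanging fewer than $N$ bits. It therefore exchanges at least $N$ bits with probability at least $0.99-2^{-N}\ge0.49$. Summing over these clients proves the theorem. ∎

### D.2. Proof of Theorem 7.2

Let $r=\lfloor k/2\rfloor$, and let $U,V$ be $r\times r$ matrices of variables. For a real polynomial $F(U,V)$, let $\operatorname{mr}(F)$ be the maximum rank of the mixed Hessian $\partial_U\partial_VF$. An upper bound on $\operatorname{mr}$ is preserved under coefficientwise limits of bounded degree.

**Lemma D.1 (Abelson, 1980).** *Suppose two parties holding $U$ and $V$ exchange $c$ messages, each a polynomial in the sender's input and the earlier messages. If $F$ is a polynomial in one party's input and the messages, then $\operatorname{mr}(F)\le c$.*

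*Proof.* Fix a point. Differentiate each message with respect to its sender's input, holding earlier messages fixed. Let $\dot U$ and $\dot V$ be annihilated by the respective differentials; this imposes $c$ linear conditions in total. Run the protocol on $(U+s\dot U,V+t\dot V)$ over $\mathbb R[s,t]/(s^2,t^2)$. By induction no message changes, so $F$ has no $st$ term. The mixed Hessian thus vanishes on a pair of subspaces of total codimension at most $c$. ∎

**Lemma D.2.** *If $F\ne0$ is divisible by $\det(U+V)$, then $\operatorname{mr}(F)\ge r^2-r$.*

*Proof.* Write $F=G(U+V,V)$. Let $G_e(X,V)$ be the lowest nonzero homogeneous part of $G$ in its first argument, and let $e$ be its degree. Choose $V_0$ with $g_0=G_e(\cdot,V_0)\ne0$. Then $\det$ divides $g_0$, and
$$t^{-e}F(tU-V_0,\,tV+V_0)\to g_0(U+V)\qquad(t\to0).$$
So the Hessian of $g_0$ has rank at most $\operatorname{mr}(F)$ everywhere.

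Consider the nonzero complex forms of degree $e$ that are divisible by $\det$ and whose Hessian has rank at most $\operatorname{mr}(F)$ everywhere. Up to scalars, they form a nonempty projective variety. It is invariant under $X\mapsto LXR$, where $L$ and $R$ are invertible lower and upper triangular matrices.

Borel's fixed point theorem states that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point (Borel, 1991, Theorem 10.4). Hence some form $g$ in our variety is an eigenvector of all these substitutions. Unipotent factors act trivially on it, and diagonal factors act by a monomial.

A generic $X$ equals $LDR$ with $L,R$ unipotent and $D$ diagonal, so
$$g(X)=g(I)\prod_lD_{ll}^{c_l},\qquad g(I)\ne0 .$$
Every $c_l\ge1$, because $\det$ divides $g$. For $X=I+Y$ with $Y$ zero on the diagonal, we have $D_{ll}=1-\sum_{j<l}Y_{lj}Y_{jl}+O(\|Y\|^3)$. The quadratic term of $g(I+Y)$ is therefore $-g(I)\sum_{j<l}c_lY_{lj}Y_{jl}$, which has rank $r^2-r$. ∎

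**The inputs.** Let $R$ be a standard Gaussian $(n/2)\times2r$ matrix, and let $i$ be uniform in $[n/2]$. For $\eta,K>0$, put
$$N=\begin{pmatrix}U&-V\\I&I\end{pmatrix},\qquad Y=RN+\eta\,e_ie_1^\top,\qquad Z=K\begin{pmatrix}Y\\-Y\end{pmatrix}.$$
Client 1 holds the first $r$ columns, client 2 holds the last $r$, and any other clients hold zero columns. Every such $Z$ is $(2,1)$-balanced and has rank at most $k$.

Let $\mathcal H$ be the event that the output has at most $n/100$ rows and contains $i$ or $i+n/2$. For fixed coins, $R$ and $i$, define
$$\chi(U,V)=\lim_{\eta\to0^+}\lim_{K\to\infty}1_{\mathcal H}.$$
The limits exist because the leaf reached is determined by the signs of finitely many polynomials.

*Singular case.* Suppose $(U+V)v=0$ with $v_1\ne0$. For $q=(v,-v)$, we have $Yq=\eta v_1e_i$. Thus $\mathsf{ClassLoss}(tq)/t\to K\eta|v_1|+\|q\|_1$ as $t\to\infty$. Without rows $i$ and $i+n/2$, the limit is $\|q\|_1$. For large $K$, every coreset must contain one of these two rows, so $\mathbb E\chi(U,V)\ge0.99$.

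*Nonsingular case.* Now $N$ is invertible and $Y=(R+\eta e_ie_1^\top N^{-1})N$. The law of $(i,Y)$ is within total variation distance $O(\eta\|N^{-1}\|)$ of a law in which $i$ and $Y$ are independent. This bound does not involve $K$, so $\mathbb E\chi(U,V)\le0.02$.

**The contradiction.** Suppose the protocol always sends at most $c$ numbers, where $2c<r^2-r$. Fix the coins, $R$ and $i$, and merge all parties other than client 2.

Along each path, represent every number by a polynomial numerator and denominator. This gives at most $2c$ polynomial messages. Each test is then the sign of a polynomial $F(U,V,\eta,K)$, namely the product of a numerator and its denominator. By Lemma D.1, $\operatorname{mr}(F)\le2c$ for each fixed $\eta,K$.

For $F\ne0$, take the coefficient of the highest power of $K$. In it, let $F_0(U,V)$ be the coefficient of the lowest power of $\eta$. Wherever $F_0\ne0$, its sign is the limiting sign of $F$. As an iterated limit of rescalings of $F$, it satisfies $\operatorname{mr}(F_0)\le2c$. By Lemma D.2, $F_0$ is not divisible by $\det(U+V)$.

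Independently of everything else, choose $V$ Gaussian and $U=G_1G_2-V$, where $G_1$ and $G_2$ are Gaussian of sizes $r\times(r-1)$ and $(r-1)\times r$. Over $\mathbb C$, this parametrization covers the whole hypersurface $\det(U+V)=0$. The determinant is irreducible, so by the Nullstellensatz no $F_0$ vanishes identically on the parametrization.

Almost surely, then, all the finitely many $F_0$ are nonzero at $(U,V)$, and
$$\chi(U+\delta I,V)\to\chi(U,V)\qquad(\delta\to0).$$
Almost surely $(U,V)$ is in the singular case. For each fixed $\delta\ne0$, almost surely $(U+\delta I,V)$ is in the nonsingular case. Bounded convergence gives $0.99\le0.02$, a contradiction. Hence $c\ge(r^2-r)/2=\Omega(k^2)$. ∎
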